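# Two-group Singular Vectors from One Bisection and One Quadratic Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

A multigroup singular vector is a unit vector that minimizes the largest rank-1 loss among several groups of data. The main theorem of *Consistent Multigroup Low-rank Approximation* says that, for two groups, such a vector can be computed in polynomial time. We give a short proof. Bisection produces two approximate eigenvectors that favor opposite groups. Their span contains two directions of equal loss, and the sign of one cross term shows that one of these directions is optimal to the required accuracy. The argument uses no semidefinite programming, minimax theorem, convexity theorem or eigenvalue perturbation theory. It allows repeated eigenvalues and yields strong duality as a by-product. We also show how to compute an exact optimizer.

## 1. Introduction

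The leading singular vector of a data matrix may represent some groups of rows much better than others. Anonymous (n.d.), hereafter *the source paper*, replaces it with the vector that minimizes the worst group loss, and builds a basis by repeating this choice.

The rank-1 problem is not convex. Nevertheless, Theorem 7.1 of the source paper states that it can be solved in polynomial time for two groups. The proof there establishes strong duality through an equal-loss theorem, the KKT conditions, derivatives of eigenvectors and Hadamard's second variation formula. It assumes a simple spectrum, and it obtains the solution by numerically optimizing the dual.

Much of this work is spent on reading the solution from a single eigenvector at the optimal dual weight. We use two eigenvectors at nearby weights, and the analysis reduces to expanding a square.

This note offers the following.

- A short argument (Lemma 6.2) that proves polynomial-time solvability and strong duality together, with no assumption on the spectrum.
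- Brief derivations of the companion two-group results: equal losses and tightness of the semidefinite relaxation.
- An exact algorithm with algebraic output, so that the theorem also holds under the most literal reading of "the optimal solution."

Section 2 compares the known proofs and Section 3 fixes notation. Section 4 explains the idea, Section 5 states the problem, and Section 6 gives the algorithm and its proof. Section 7 concludes, and the appendix holds the supplementary proofs.

## 2. Related Work

**Fair PCA.** Samadi et al. (2018) introduced the min-max marginal loss. Tantipongpipat et al. (2019) solve the two-group problem with a semidefinite programming (SDP) solver, a rank bound for extreme points and a rank-reduction procedure. Shen et al. (2025) reduce it to eigenvalue optimization, using convexity of the joint numerical range and Sion's minimax theorem. Both results cover every target rank, whereas the theorem considered here concerns rank 1. Polynomial time in this literature means polynomial in the input size and in $\log(1/\varepsilon)$, for accuracy $\varepsilon$. Matakos et al. (2025) state the present theorem with such an accuracy parameter.

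**Pairs of quadratic forms.** Strong duality for this problem is an instance of Yuan's lemma (Yuan, 1990; see Pólik & Terlaky, 2007). Its elementary proof passes to a limiting weight and works in the exact eigenspace there. This does not by itself give an algorithm, because a nearby weight can have the wrong eigenspace (Section 5). Our proof can be viewed as that argument stopped before the limit. For Hermitian matrices, Gaurav & Hari (2013) treat the problem through convexity of the joint range, and Su et al. (2019) through analytic eigenvalue curves.

**Bisection with eigenvectors.** The closest work is the trust-region algorithm of Hazan & Koren (2016), and our bisection loop is theirs. They run it inside a second search, over the objective value. They then apply Sion's theorem to show that a small linear program is feasible, and solve that program to get a rank-2 SDP solution. Finally they rotate this solution by the method of Sturm & Zhang (2003) and select a vector by averaging.

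We remove the outer search, the minimax theorem, the linear program, the relaxation and the decomposition. One choice of sign replaces them. Choosing a sign or phase to control a cross term is a classical device, familiar from proofs of the Finsler and Toeplitz–Hausdorff theorems. Our contribution is to show that this device and the loop already form a complete proof.

**Exact computation.** General algorithms for a fixed number of quadratic constraints (Grigoriev & Pasechnik, 2005) offer a much heavier route to exact answers. The determinant in Appendix A.4 adapts an idea of Jarlebring et al. (2011), who force two eigenvalues to lie a small prescribed distance apart; see also Plestenjak (2024). Taking the lowest nonzero coefficient of a perturbed determinant follows Canny (1990).

## 3. Preliminaries

**Notation.** For a real symmetric matrix $\mathbf S$, write $\mathbf S[\mathbf x]=\mathbf x^\top\mathbf S\mathbf x$. Then

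$$\mathbf S[\mathbf x+t\mathbf y]=\mathbf S[\mathbf x]+2t\,\mathbf x^\top\mathbf S\mathbf y+t^2\,\mathbf S[\mathbf y].\tag{1}$$

Running times count bit operations on rational input.

**Rayleigh quotients.** The minimum of $\mathbf S[\mathbf x]/\|\mathbf x\|^2$ over $\mathbf x\ne\mathbf 0$ is $\lambda_{\min}(\mathbf S)$. It is attained exactly at the corresponding eigenvectors, which we call *bottom eigenvectors*. Our only subroutine approximates this minimum.

**Property 1 (Approximate eigenvector).** Given a rational symmetric $\mathbf S$ and a rational $\varepsilon>0$, one can compute in polynomial time a rational $\mathbf x\neq\mathbf 0$ with $\mathbf S[\mathbf x]/\|\mathbf x\|^2\le\lambda_{\min}(\mathbf S)+\varepsilon$.

This standard fact needs no eigenvalue gap. Appendix A.1 derives it from Gaussian elimination.

## 4. Overview of the Method

Give the two losses weights $\mu$ and $1-\mu$. Minimizing the weighted loss is an eigenvector problem, and its value is at most the min-max optimum. On a vector with equal losses, the weighted loss and the maximum loss agree. So it suffices to find a vector with equal losses and small weighted loss.

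At $\mu=0$ the minimizer favors the second group, and at $\mu=1$ it favors the first. Bisection therefore finds two nearly equal weights whose minimizers $\mathbf x$ and $\mathbf y$ favor opposite groups. The losses at $\mathbf x+t\mathbf y$ are then equal for some $t\ge0$ and also for some $t\le0$. This lets us choose the sign of the cross term in (1), which keeps the weighted loss small.

## 5. The Multigroup Singular Vector Problem

Let the groups $\mathbf A^1,\mathbf A^2$ have $n$ columns. For $i=1,2$ and $\mathbf x\neq\mathbf 0$, put

$$s_i=\sigma_1^2(\mathbf A^i),\qquad \mathbf H_i=s_i\mathbf I-(\mathbf A^i)^\top\mathbf A^i,\qquad h_i(\mathbf x)=\frac{\mathbf H_i[\mathbf x]}{\|\mathbf x\|^2}.$$

For a unit vector $\mathbf v$ we have $h_i(\mathbf v)=\sigma_1^2(\mathbf A^i)-\|\mathbf A^i\mathbf v\mathbf v^\top\|_F^2$, the loss of the source paper. Since $h_i$ is invariant under scaling, we work with nonzero vectors and normalize at the end.

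**Problem 1 (MG-SingularVector, two groups).** Minimize $f(\mathbf v)=\max\{h_1(\mathbf v),h_2(\mathbf v)\}$ over $\mathbf v\ne\mathbf 0$. Denote the minimum by $z^*$.

Let $\mathbf D=\mathbf H_1-\mathbf H_2$. The sign of $\mathbf D[\mathbf x]$ is the sign of $h_1(\mathbf x)-h_2(\mathbf x)$.

**The dual problem.** The weighted loss $\ell_\mu=\mu h_1+(1-\mu)h_2$ is the Rayleigh quotient of $\mathbf H(\mu)=\mu\mathbf H_1+(1-\mu)\mathbf H_2$.

**Problem 2 (Dual).** Maximize $g(\mu)=\lambda_{\min}(\mathbf H(\mu))$ over $\mu\in[0,1]$. Denote the maximum by $g^*$.

This is the dual of the source paper, because

$$g(\mu)=\mu s_1+(1-\mu)s_2-\lambda_{\max}(\mathbf C(\mu)),\qquad \mathbf C(\mu)=\mu(\mathbf A^1)^\top\mathbf A^1+(1-\mu)(\mathbf A^2)^\top\mathbf A^2.$$

Both optima are attained, by compactness. Since $g(\mu)\le\ell_\mu\le f$, we have

$$g^*\le z^*.\tag{2}$$

The definitions of $h_i,f,\ell_\mu,g$ and inequality (2) apply to any two symmetric matrices $\mathbf H_1,\mathbf H_2$.

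**Repeated eigenvalues.** One eigenvector at a nearly optimal weight is not enough. Take $\mathbf A^1=(1\ \ 0)$ and $\mathbf A^2=(0\ \ 2)$, so that $\mathbf H(\mu)=\operatorname{diag}(4-4\mu,\mu)$. For $\mu<4/5$ the bottom eigenvector is $\mathbf e_2$, with $f=1$. For $\mu>4/5$ it is $\mathbf e_1$, with $f=4$. The optimum $z^*=4/5$ is attained by the combinations $\mathbf e_2\pm\frac12\mathbf e_1$.

## 6. Algorithm and Analysis for Two Groups

**Algorithm.** Fix $0<\varepsilon<1$. Let $K=1+\sum_{i,j}|D_{ij}|$, so that $|h_1-h_2|\le K$ everywhere. Let $\mathrm{Eig}(\mu)$ return any $\mathbf w\ne\mathbf 0$ with $\ell_\mu(\mathbf w)\le g(\mu)+\varepsilon$.

> **Algorithm 1** Two-group singular vector
>
> **Input:** symmetric matrices $\mathbf H_1,\mathbf H_2$ and tolerance $\varepsilon$.
>
> 1. Set $(a,\mathbf x)\leftarrow(0,\mathrm{Eig}(0))$ and $(b,\mathbf y)\leftarrow(1,\mathrm{Eig}(1))$.
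> 2. If $\mathbf D[\mathbf x]<0$, return $\mathbf x$. If $\mathbf D[\mathbf y]\ge0$, return $\mathbf y$.
> 3. While $(b-a)K>\varepsilon$:
>    - set $\mu\leftarrow(a+b)/2$ and $\mathbf w\leftarrow\mathrm{Eig}(\mu)$;
>    - if $\mathbf D[\mathbf w]\ge0$, set $(a,\mathbf x)\leftarrow(\mu,\mathbf w)$; otherwise set $(b,\mathbf y)\leftarrow(\mu,\mathbf w)$.
> 4. Solve the quadratic equation $\mathbf D[\mathbf x+t\mathbf y]=0$. Return $\mathbf x+t\mathbf y$ for the root that gives the smaller value of $f$.

**Theoretical Analysis.** We prove the theorem of the source paper in the following form.

**Theorem 6.1.** *For any two groups:*

1. *Strong duality holds: $z^*=g^*$.*
2. *For rational data of bit length $L$ and any integer $k\ge1$, a vector $\mathbf v$ with $f(\mathbf v)\le z^*+2^{-k}$ can be computed in time polynomial in $L$ and $k$.*
3. *For such data, an exact minimizer with real algebraic coordinates can be computed in time polynomial in $L$.*

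Parts 1 and 2 are the content of the original theorem and its proof, with the simple-spectrum assumption removed. They follow from the next lemma. Part 3 is a supplement, proved in Appendix A.4.

**Lemma 6.2.** *For any real symmetric $\mathbf H_1,\mathbf H_2$, Algorithm 1 returns a nonzero vector at which $f\le g^*+2\varepsilon$.*

*Proof.* Put $c=g^*+2\varepsilon$. If line 2 returns $\mathbf x$, then $f(\mathbf x)=h_2(\mathbf x)=\ell_0(\mathbf x)\le c$. If it returns $\mathbf y$, then $f(\mathbf y)=h_1(\mathbf y)=\ell_1(\mathbf y)\le c$.

Otherwise the loop maintains $\mathbf D[\mathbf x]\ge0>\mathbf D[\mathbf y]$, and it ends with

$$\ell_a(\mathbf x)\le c,\qquad \ell_a(\mathbf y)\le\ell_b(\mathbf y)+(b-a)K\le c.$$

Thus $\mathbf N=\mathbf H(a)-c\mathbf I$ satisfies $\mathbf N[\mathbf x]\le0$ and $\mathbf N[\mathbf y]\le0$.

The quadratic $t\mapsto\mathbf D[\mathbf x+t\mathbf y]$ is nonnegative at $0$ and has negative leading coefficient. So it has a root $t\ge0$ and a root $t\le0$. Neither gives the zero vector, since $\mathbf D$ is negative on the nonzero multiples of $\mathbf y$. Choose a root with $t\,\mathbf x^\top\mathbf N\mathbf y\le0$, and let $\mathbf v=\mathbf x+t\mathbf y$. Then

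$$\mathbf N[\mathbf v]=\mathbf N[\mathbf x]+2t\,\mathbf x^\top\mathbf N\mathbf y+t^2\,\mathbf N[\mathbf y]\le0,$$

that is, $\ell_a(\mathbf v)\le c$. Since $h_1(\mathbf v)=h_2(\mathbf v)$, we get $f(\mathbf v)=\ell_a(\mathbf v)\le c$. Line 4 returns a vector at least this good. □

*Proof of Theorem 6.1, parts 1 and 2.* Lemma 6.2 and (2) give $g^*\le z^*\le g^*+2\varepsilon$ for every $\varepsilon\in(0,1)$. This proves part 1.

For part 2, let $\varepsilon=2^{-k}/3$. The numbers $s_i$ may be irrational, so replace them by rationals in $[s_i-\varepsilon,s_i]$, found by applying Property 1 to $-(\mathbf A^i)^\top\mathbf A^i$. This lowers $f$ at each point by an amount between $0$ and $\varepsilon$. By Lemma 6.2 and (2) for the rounded matrices, the output of Algorithm 1 has true loss at most $z^*+3\varepsilon$.

The algorithm makes at most $2+\lceil\log_2(K/\varepsilon)\rceil$ calls to Eig. Each call is at a weight with $O(\log(K/\varepsilon))$ bits, so it takes polynomial time by Property 1. Line 4 needs only arithmetic and a comparison involving the square root of one rational number. □

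The other two-group results of the source paper follow from part 1. Their proofs are in Appendices A.2 and A.3.

**Lemma 6.3.** *If $\mathbf v$ solves Problem 1 and $\mu$ solves Problem 2, then $\mathbf v$ is a bottom eigenvector of $\mathbf H(\mu)$ and $h_1(\mathbf v)=h_2(\mathbf v)$.*

In particular, when a basis is built by solving Problem 1 repeatedly, both groups lose the same amount in each round. Their total errors are therefore equal.

**Lemma 6.4.** *The relaxation*

$$\min\bigl\{z:\ s_i-\operatorname{Tr}\bigl((\mathbf A^i)^\top\mathbf A^i\mathbf X\bigr)\le z\ \ (i=1,2),\ \ \mathbf X\succeq0,\ \ \operatorname{Tr}\mathbf X\le1\bigr\}$$

*has value $z^*$ and an optimal solution of rank 1.*

## 7. Conclusion

The two-group theorem follows from a bisection and one choice of sign. The same argument handles repeated eigenvalues and inexact eigenvectors, and it proves strong duality along the way. Having two groups matters in two places: the weights form an interval, and equality of the losses is a single quadratic equation.

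## References

Anonymous. Consistent multigroup low-rank approximation. Manuscript, n.d.

Basu, S., Pollack, R., and Roy, M.-F. *Algorithms in Real Algebraic Geometry*. 2nd edition, Springer, 2006.

Canny, J. Generalised characteristic polynomials. *Journal of Symbolic Computation*, 9(3):241–250, 1990.

Edmonds, J. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 71B:241–245, 1967.

Gaurav, D. D. and Hari, K. V. S. A fast eigen solution for homogeneous quadratic minimization with at most three constraints. arXiv:1308.0104, 2013.

Grigoriev, D. and Pasechnik, D. V. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Computational Complexity*, 14:20–52, 2005.

Hazan, E. and Koren, T. A linear-time algorithm for trust region problems. *Mathematical Programming*, 158:363–381, 2016. arXiv:1401.6757.

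Jarlebring, E., Kvaal, S., and Michiels, W. Computing all pairs $(\lambda,\mu)$ such that $\lambda$ is a double eigenvalue of $A+\mu B$. *SIAM Journal on Matrix Analysis and Applications*, 32(3):902–927, 2011.

Lenstra, H. W., Jr. Algorithms in algebraic number theory. *Bulletin of the American Mathematical Society*, 26(2):211–244, 1992.

Matakos, A., Ciaperoni, M., and Mannila, H. Fair PCA, one component at a time. arXiv:2503.21563, 2025.

Plestenjak, B. On properties and numerical computation of critical points of eigencurves of bivariate matrix pencils. arXiv:2411.07450, 2024.

Pólik, I. and Terlaky, T. A survey of the S-lemma. *SIAM Review*, 49(3):371–418, 2007.

Samadi, S., Tantipongpipat, U., Morgenstern, J., Singh, M., and Vempala, S. The price of fair PCA: one extra dimension. In *NeurIPS*, 2018.

Shen, J., Davis, A. J., Lu, D., and Bai, Z. Hidden convexity of fair PCA and fast solver via eigenvalue optimization. arXiv:2503.00299, 2025.

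Sturm, J. F. and Zhang, S. On cones of nonnegative quadratic functions. *Mathematics of Operations Research*, 28(2):246–267, 2003.

Su, Y., Lu, T., and Bai, Z. 2D eigenvalue problem I: existence and number of solutions. arXiv:1911.08109, 2019.

Tantipongpipat, U., Samadi, S., Singh, M., Morgenstern, J., and Vempala, S. Multi-criteria dimensionality reduction with applications to fairness. In *NeurIPS*, 2019. arXiv:1902.11281.

Yuan, Y. On a subproblem of trust region algorithms for constrained optimization. *Mathematical Programming*, 47:53–63, 1990.

## A. Proofs

### A.1. Proof of Property 1

For rational $\lambda$, compute the leading principal minors $\Delta_1,\dots,\Delta_n$ of $\mathbf S-\lambda\mathbf I$, and set $\Delta_0=1$. If all are positive, then $\lambda<\lambda_{\min}(\mathbf S)$ by Sylvester's criterion.

Otherwise, let $j$ be the first index with $\Delta_j\le0$, and write the leading $j\times j$ block as $\begin{pmatrix}\mathbf B&\mathbf u\\ \mathbf u^\top&\beta\end{pmatrix}$. The vector $\mathbf x=(-\mathbf B^{-1}\mathbf u,1,0,\dots,0)$ satisfies

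$$(\mathbf S-\lambda\mathbf I)[\mathbf x]=\beta-\mathbf u^\top\mathbf B^{-1}\mathbf u=\Delta_j/\Delta_{j-1}\le0,$$

so its Rayleigh quotient is at most $\lambda$.

Use this test to bisect $[-\rho,\rho]$, where $\rho=1+\sum_{i,j}|S_{ij}|$. The lower endpoint stays below $\lambda_{\min}(\mathbf S)$, and the upper endpoint always has such a vector $\mathbf x$. Return it once the interval has length at most $\varepsilon$. Rational determinants and linear systems take polynomial time (Edmonds, 1967). □

### A.2. Proof of Lemma 6.3

By strong duality, $z^*=g(\mu)\le\ell_\mu(\mathbf v)\le f(\mathbf v)=z^*$. Hence $\mathbf v$ minimizes $\ell_\mu$ and is a bottom eigenvector of $\mathbf H(\mu)$.

Both $\mathbf H_i$ are positive semidefinite and singular, so $h_i\ge0$ and $g(0)=g(1)=0$. If $z^*=0$, both losses vanish. If $z^*>0$, then $0<\mu<1$, and $\ell_\mu(\mathbf v)=f(\mathbf v)$ forces $h_1(\mathbf v)=h_2(\mathbf v)$. □

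### A.3. Proof of Lemma 6.4

Let $\mu$ maximize $g$, and let $(z,\mathbf X)$ be feasible. Averaging the two constraints and using $\mathbf C(\mu)\succeq0$ gives

$$z\ge\mu s_1+(1-\mu)s_2-\operatorname{Tr}(\mathbf C(\mu)\mathbf X)\ge g(\mu)=z^*.$$

The value $z^*$ is attained by $\mathbf X=\mathbf v\mathbf v^\top$, for an optimal unit vector $\mathbf v$. □

### A.4. Proof of Theorem 6.1, part 3

Represent a real number field by the minimal polynomial of a generator and an isolating interval. Over a field given in this way, the following standard operations take polynomial time (Lenstra, 1992; Basu et al., 2006):

- arithmetic, sign tests, determinants and kernels;
- isolating the real roots of a univariate polynomial, and adjoining one of them.

**A short list of weights.** Define

$$R(\mu,\eta)=\det\bigl(\mathbf H(\mu+\eta)\otimes\mathbf I-\mathbf I\otimes\mathbf H(\mu)-\eta^2\mathbf I_{n^2}\bigr).$$

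This polynomial vanishes whenever an eigenvalue of $\mathbf H(\mu+\eta)$ exceeds an eigenvalue of $\mathbf H(\mu)$ by exactly $\eta^2$. It is nonzero, because its leading term in $\eta$ is $\pm\eta^{2n^2}$. Write $R=\eta^mR_0$ with $m$ maximal. Then $r(\mu)=R_0(\mu,0)$ is a nonzero polynomial of degree at most $n^2$.

We claim that $g$ is maximized at $0$ or at a root of $r$. On $[0,1]$, the function $g$ is continuous and nonnegative, and it vanishes at both ends. It is concave, being a minimum of affine functions. If $g^*=0$, then $0$ is a maximizer.

Suppose $g^*>0$. For small $\eta>0$, concavity gives $g(\eta)-g(0)\ge\eta g^*>\eta^2$, while $g(1)-g(1-\eta)\le0$. So some $\mu_\eta\in[0,1-\eta]$ satisfies

$$g(\mu_\eta+\eta)-g(\mu_\eta)=\eta^2,$$

and hence $R_0(\mu_\eta,\eta)=0$. Let $\eta\to0$ along a sequence for which $\mu_\eta\to\bar\mu$. Then $r(\bar\mu)=0$.

Any $\nu\ne\bar\mu$ in $[0,1]$ eventually lies outside $[\mu_\eta,\mu_\eta+\eta]$. The chord of $g$ over this interval has slope $\eta$, so concavity gives $g(\nu)\le g(\mu_\eta)+\eta(\nu-\mu_\eta)$. In the limit, $g(\nu)\le g(\bar\mu)$. This proves the claim.

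**Testing a weight.** Let $\mu$ be $0$ or a root of $r$ in $[0,1]$. Compute a matrix $\mathbf W$ whose columns form a basis of the bottom eigenspace $E$ of $\mathbf H(\mu)$. Let $\mathbf p$ and $\mathbf q$ be eigenvectors of $\mathbf W^\top\mathbf D\mathbf W$ for its largest and smallest eigenvalues. Put $\mathbf x=\mathbf W\mathbf p$ and $\mathbf y=\mathbf W\mathbf q$, and discard $\mu$ unless $\mathbf D[\mathbf x]\ge0\ge\mathbf D[\mathbf y]$.

If $\mathbf D[\mathbf y]=0$, take $\mathbf v=\mathbf y$. Otherwise take $\mathbf v=\mathbf x+t\mathbf y$ for a root $t$ of $\mathbf D[\mathbf x+t\mathbf y]=0$, as in Lemma 6.2. In both cases $\mathbf v$ is a nonzero vector of $E$ with equal losses. Thus $f(\mathbf v)=\ell_\mu(\mathbf v)=g(\mu)\le z^*$, so $\mathbf v/\|\mathbf v\|$ is optimal.

When $\mu$ maximizes $g$, Lemma 6.3 shows that $E$ contains a nonzero vector with equal losses. Such a weight is therefore not discarded, and at least one test succeeds.

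**Running time.** We obtain $R$ by interpolation from $(n^2+1)(2n^2+1)$ determinants over $\mathbb Q(s_1,s_2)$. There are at most $n^2+1$ weights, and each is tested separately. One test adjoins at most eight numbers to $\mathbb Q$: $s_1$, $s_2$, $\mu$, $g(\mu)$, the two extreme eigenvalues, $t$ and $\|\mathbf v\|$. It thus consists of a bounded number of polynomial-time stages, and the total time is polynomial in $L$. □
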